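# Sharp Bounds for the General Dimension and for Approximately Learning DNF Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that for every query protocol, the number of queries needed to $\varepsilon$-learn a class $C$ lies between $d$ and $2d\ln|C|$, where $d$ is the general dimension at the same error $\varepsilon$. This removes both the assumption on the protocol and the loss of accuracy from a theorem of Köbler and Lindner. The constant 2 is optimal. We then determine the statistical query complexity of $s$-term DNF formulas over $n$ variables under the uniform distribution. For all $\varepsilon<1/2$ and a tolerance polynomial in $\varepsilon/s$, it equals $\binom{n}{\le\lfloor\log s\rfloor+1}$ up to factors polynomial in $s/\varepsilon$. Thus the exponent of $n$ does not depend on the error, in contrast to the known upper bound $n^{O(\log(s/\varepsilon))}$. Our algorithm also works for unknown distributions of bounded density.

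## 1 Introduction

How many queries a learner needs, when computation is free, is a combinatorial question about the concept class and the protocol. For exact learning, Balcázar, Castro and Guijarro [3] answered it up to a logarithmic factor by means of the general dimension. Köbler and Lindner [17] carried this notion over to approximate learning. (The two papers have a joint journal version [4]. We refer to the statements in [17].) Their main theorem bounds the learning complexity by

$$\mathrm{LC}_\varrho(C,P,2(\varepsilon+\tau))\le 2k\,\mathrm{Gdim}_\varrho(C,P,\varepsilon-\tau)\lceil\ln|C|\rceil,$$

provided that $k$ queries of the protocol $P$ can test, with tolerance $\tau$, whether a hypothesis is $\varepsilon$-close to the target. The two error parameters differ by more than a factor of two, so the theorem need not locate the complexity at any given error. Later characterizations [8, 10, 21] are specific to statistical queries and allow a change of tolerance.

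Here we prove that

$$\mathrm{Gdim}_\varrho(C,P,\varepsilon)\le \mathrm{LC}_\varrho(C,P,\varepsilon)\le 2\,\mathrm{Gdim}_\varrho(C,P,\varepsilon)\ln|C|$$

holds for all protocols. In fact, for each dimension $d\ge2$ we find the worst-case dependence on $|C|$ up to an additive term $O(d\log d)$.

Most of our work concerns the second result of [17], that $n^{\Theta(\log s)}$ statistical queries are needed to learn $s$-term DNF formulas with constant error under the uniform distribution. For general $\varepsilon$, the upper bound in [17] is $n^{O(\log(s/\varepsilon))}$, with tolerance of order $\varepsilon^2/s$. Feldman's reconstruction from low-degree Fourier coefficients [9], which builds on [14], needs only tolerance of order $\varepsilon/s$, but it uses all degrees up to $\log(s/\varepsilon)+O(1)$. An exponent of this order goes back to Verbeurgt's PAC algorithm [23]; see [2] for a recent account. It arises because terms of that length cannot be neglected. For recovering the support of a fixed junta, the exact exponent is known [13], but with constants depending on the junta.

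We show that DNF formulas are no harder than the parity functions among them, up to factors polynomial in $s/\varepsilon$. The exponent of $n$ is exactly $\lfloor\log s\rfloor+1$, whatever the error. This holds with tolerance $\Theta(\varepsilon/s)$ if $s$ is a power of two, and with tolerance $\Theta(\varepsilon/s^2)$ for all $s$. Tolerance $\Theta(\varepsilon/s)$ always suffices for the exponent $\lceil\log s\rceil+1$, and we prove that an exponent $O(\log s)$ is impossible with tolerance $\omega(\varepsilon\log s/s)$. The upper bound also gives a PAC algorithm running in time $n^{\log s+O(1)}\mathrm{poly}(s/\varepsilon)$. For $s=\log^2 n$ and $\varepsilon=1/n$, for example, this is $n^{O(\log\log n)}$ in place of $n^{O(\log n)}$.

## 2 Query Protocols and Approximate Learning

We use the model of [3, 17]. Let $B_n$ be the set of functions $\{0,1\}^n\to\{0,1\}$, and let $\varrho$ be a pseudo-metric on $B_n$. We write $\log$ for the binary logarithm, $[n]=\{1,\dots,n\}$, and $\binom n{\le k}=\sum_{i\le k}\binom ni$.

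A *protocol* with query set $Q$ is a relation $P\subseteq Q\times 2^{B_n}$. If $\langle q,\Lambda\rangle\in P$, then $\Lambda$ is an *answer* to $q$. For every $q\in Q$ and $f\in B_n$, some answer to $q$ must contain $f$. A deterministic learner for $C\subseteq B_n$ asks queries adaptively, and the teacher returns arbitrary answers that contain the target $f\in C$. The *version space* is the intersection of $C$ with the answers given so far.

The *learning complexity* $\mathrm{LC}_\varrho(C,P,\varepsilon)$ is the least number of queries with which a learner can force the version space to lie within distance $\varepsilon$ of the target. Any member of the version space could be the target, so this amounts to forcing its diameter to be at most $\varepsilon$. The empty set has diameter 0.

Two protocols are of special interest. Under $\mathrm{STAT}_D(\tau)$, a query is a function $\chi\in B_{n+1}$, and the teacher estimates $\Pr_D[\chi(x,f(x))=1]$ within $\tau$ [15]. Under $\mathrm{DIST}_\varrho(\tau)$, a query is a function $h\in B_n$, and the teacher estimates $\varrho(f,h)$ within $\tau$. In both cases the answer is the set of all functions consistent with the estimate.

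**Proposition 1** ([17, Proposition 2]). *Let $\varrho(f,g)=\Pr_D[f\ne g]$. A query under $\mathrm{DIST}_\varrho(\tau)$ can be simulated by one query under $\mathrm{STAT}_D(\tau)$, and a query under $\mathrm{STAT}_D(\tau)$ by two queries under $\mathrm{DIST}_\varrho(\tau)$.*

## 3 General Dimension without Loss of Accuracy

An *answering scheme* is a subset of $P$ that contains at least one answer to every query.

**Definition 1** ([17]). $\mathrm{Gdim}_\varrho(C,P,\varepsilon)$ is the least $d$ such that every answering scheme has at most $d$ answers whose common intersection with $C$ has diameter at most $\varepsilon$. It is infinite if there is no such $d$.

The learner of [17] measures progress by the size of the version space $V$. It needs a success test when most of $V$ lies in one small ball. We avoid this case by counting pairs: let $m(V)$ be the number of unordered pairs $f,g\in V$ with $\varrho(f,g)>\varepsilon$. This device is known from Moshkov's analysis of greedy decision trees [18] and from active learning [5, 11].

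**Lemma 1.** *Let $\mathrm{Gdim}_\varrho(C,P,\varepsilon)=d$ with $1\le d<\infty$, and let $V\subseteq C$ satisfy $m(V)>0$. Then there is a query all of whose answers $\Lambda$ satisfy $m(V\cap\Lambda)\le(1-1/d)\,m(V)$.*

*Proof.* Otherwise every query has an answer that destroys fewer than $m(V)/d$ of the pairs, where a pair is destroyed if one of its members is excluded. These answers form an answering scheme. Any $d$ or fewer of them destroy fewer than $m(V)$ pairs, so their intersection with $C$ has diameter greater than $\varepsilon$. This contradicts the definition of $d$. □

**Theorem 1.** *Let $P$ be any protocol, let $C\ne\emptyset$ and $\varepsilon\ge0$, and put $d=\mathrm{Gdim}_\varrho(C,P,\varepsilon)$. Then*
$$d\le \mathrm{LC}_\varrho(C,P,\varepsilon)\le 2d\ln|C|.$$
*If $2\le d<\infty$, then moreover $\mathrm{LC}_\varrho(C,P,\varepsilon)\le2\log_b|C|$, where $b=d/(d-1)$.*

*Proof.* The lower bound is [17, Lemma 1]: given an answering scheme, use it to answer the queries of an optimal learner.

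The upper bound is trivial for $d=0$ and $d=\infty$. If $d=1$, then $|C|\ge2$, and one query suffices by Lemma 1. For $d\ge2$, repeated use of Lemma 1 reaches $m(V)=0$ after at most $1+\log_b m(C)$ queries. As $m(C)\le|C|^2/2$ and $b\le2$, this is at most $2\log_b|C|$. Finally, $\ln b\ge1/d$. □

In particular, Theorem 1 applies to statistical and distance queries with the same $\varepsilon$ and the same $\tau$ on both sides. We next show that its upper bound is essentially attained in every dimension $d\ge2$. The construction needs a family of partitions such that every set is split almost evenly by one of them.

**Lemma 2.** *For $d\ge2$ and all sufficiently large $M$, there are maps $\pi_1,\dots,\pi_M:[M]\to[d]$ with the following property. For every $S\subseteq[M]$ of size $v\ge1$ there is an $i$ such that, for all $j\in[d]$,*
$$|S\cap\pi_i^{-1}(j)|\le v\,(1/d+2v^{-1/6}).$$

*Proof.* Choose the maps independently and uniformly. For $x\ne y$, Hoeffding's inequality shows that the fraction of indices $i$ with $\pi_i(x)=\pi_i(y)$ exceeds $1/d+M^{-1/3}$ with probability at most $\exp(-2M^{1/3})$. For large $M$ we can therefore fix maps for which this happens for no pair.

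Put $v_{ij}=|S\cap\pi_i^{-1}(j)|$. Since $\sum_jv_{ij}^2$ counts the ordered pairs in $S$ that collide under $\pi_i$,
$$\frac1M\sum_i\sum_j\Big(v_{ij}-\frac vd\Big)^2=\frac1M\sum_i\sum_jv_{ij}^2-\frac{v^2}d\le v+v^2M^{-1/3}\le2v^{5/3}.$$
Take an $i$ whose inner sum is at most the average. □

**Theorem 2.** *Let $d\ge2$, $b=d/(d-1)$ and $0<\varepsilon<1$, and let $\varrho(f,g)=\Pr_U[f\neq g]$ for the uniform distribution $U$. For all sufficiently large $n$ there are a class $C\subseteq B_n$ of size $2^{n+1}$ and a protocol $P$ with $\mathrm{Gdim}_\varrho(C,P,\varepsilon)=d$ and*
$$\mathrm{LC}_\varrho(C,P,\varepsilon)\ge2\log_b|C|-O(d\log d).$$

*Proof.* Identify $\{0,1\}^n$ with $[M]$, where $M=2^n$. Let $g_{0,x}$ be the indicator of the point $x$, and let $g_{1,x}=1-g_{0,x}$. Put $C_c=\{g_{c,x}\mid x\in[M]\}$ and $C=C_0\cup C_1$. For large $n$, both $C_0$ and $C_1$ have diameter at most $\varepsilon$, while all distances between them exceed $\varepsilon$.

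With the maps of Lemma 2, define
$$\Lambda(g_{c,i},j)=B_n\setminus\{g_{1-c,x}\mid\pi_i(x)=j\}.$$
The queries are all maps $q:C\to[d]$, and the answers to $q$ are the sets $\Lambda(g,q(g))$ for $g\in C$. This is a protocol, since each $g\in C$ lies in $\Lambda(g,q(g))$, and functions outside $C$ lie in all answers.

Every answering scheme contains all of $\Lambda(g,1),\dots,\Lambda(g,d)$ for some $g$. Otherwise we could choose a missing index $q(g)$ for each $g$, and the scheme would have no answer to $q$. The common intersection of these $d$ sets with $C$ is $C_0$ or $C_1$. So the dimension is at most $d$.

Now fix $c$, and suppose that $v\ge1$ members of $C_c$ are in the version space. Choose $i$ for their index set by Lemma 2. The teacher can answer any query $q$ with $\Lambda(g,q(g))$, where $g=g_{1-c,i}$. This removes nothing from $C_{1-c}$, and the number $v'$ of survivors in $C_c$ satisfies
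$$v'\ge v\,(1-1/d-2v^{-1/6})\ge(v/b)(1-4v^{-1/6}).$$
With $\lambda=b^{-1/6}$, it follows that $(v')^{1/6}\ge\lambda v^{1/6}-4$. This is trivial for $v^{1/6}<4$, and otherwise we use $z^{1/6}\ge z$ on $[0,1]$. Since $\lambda\le1-1/(6d)$, after $r$ such answers the sixth root of the number of survivors is at least $\lambda^rM^{1/6}-24d$.

Let $r$ be the largest integer with $b^r<M/(24d)^6$. The teacher gives $r$ answers with $c=0$ and then $r$ answers with $c=1$. The version space still meets both $C_0$ and $C_1$, so
$$\mathrm{LC}_\varrho(C,P,\varepsilon)>2r\ge2\log_b|C|-O(d\log d).$$
For large $n$, this bound and Theorem 1 rule out a dimension smaller than $d$. □

Since $\log_b|C|\ge(d-1)\ln|C|$, the constant 2 in Theorem 1 cannot be lowered.

## 4 The Statistical Query Complexity of DNF Formulas

A *term* is a possibly empty conjunction of literals on distinct variables, viewed as a $\{0,1\}$-valued function. Let $DNF_{s,n}$ be the class of disjunctions of at most $s$ terms. For a distribution $\mu$ on $\{0,1\}^n$, write $\mu(T)=\Pr_\mu[T=1]$. We call $\mu$ *$K$-smooth* if $\mu(x)\le K2^{-n}$ for all $x$. Marginals of $K$-smooth distributions are $K$-smooth. Expectations without a subscript refer to the uniform distribution.

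Under any distribution on the positive examples, some term of the target has probability at least $1/s$. Our learner will list all terms that are about this frequent, regardless of their length. The main task is to show that a smooth distribution has few such terms.

We begin by bounding $\sum_T\mu(T)^t$, the expected number of terms satisfied by all of $t$ independent examples. De, Diakonikolas and Servedio [6] used the common literals of several examples to find terms. Gopalan, Levin and Wieder [12] used hypercontractivity for a related problem, that of counting minimal skewed subcubes. The induction below is the usual one for hypercontractive inequalities (see [20]).

**Lemma 3.** *Let $t\ge2$ be an integer and $p=1+2/t$. For every $\varphi:\{0,1\}^n\to[0,\infty)$,*
$$\sum_T\mathrm E[\varphi T]^t\le(1+2^{1-t})^n\,\mathrm E[\varphi^p]^{t/p},$$
*where $T$ ranges over all $3^n$ terms.*

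*Proof.* Put $Z=1+2^{1-t}$, and note that $1<p\le2\le t$. The case $n=0$ is trivial. For $n=1$ we may scale $\varphi$ so that its values are $1+a$ and $1-a$, with $0\le a\le1$. The left side is then
$$1+2^{1-t}\sum_{j\ge0}\binom t{2j}a^{2j}\le1+2^{1-t}+a^2\le Z(1+a^2).$$
All coefficients $\binom p{2j}$ are non-negative, so
$$\mathrm E[\varphi^p]=\sum_{j\ge0}\binom p{2j}a^{2j}\ge1+\frac{p(p-1)}2a^2=1+\frac pt a^2.$$
Bernoulli's inequality gives $\mathrm E[\varphi^p]^{t/p}\ge1+a^2$, as required.

For $n>1$, write $x=(x',z)$ with $z\in\{0,1\}$. For a term $S$ over $x'$, let $g_S(z)=\mathrm E_{x'}[\varphi(x',z)S(x')]$. We apply, in this order, the case $n=1$, the triangle inequality in $\ell_{t/p}$, and the induction hypothesis:
$$\sum_T\mathrm E[\varphi T]^t\le Z\sum_S\mathrm E_z[g_S(z)^p]^{t/p}\le Z\,\mathrm E_z\Big[\Big(\sum_Sg_S(z)^t\Big)^{p/t}\Big]^{t/p}\le Z^n\,\mathrm E[\varphi^p]^{t/p}.\qquad\square$$

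**Lemma 4.** *Let $\mu$ be $K$-smooth on $\{0,1\}^m$, let $u\ge1$, and let $M\ge\max(m,u)$. Then at most $K^2(4eM/u)^u$ terms satisfy $\mu(T)\ge2^{-u}$.*

*Proof.* Choose the integer $t$ with $2M/u<2^t\le4M/u$. Then $t\ge2$. The function $\varphi=2^m\mu$ satisfies $\mathrm E[\varphi T]=\mu(T)$ and $\mathrm E[\varphi^p]^{t/p}\le K^{(p-1)t/p}\le K^2$. By Lemma 3, the number of terms in question is at most
$$2^{ut}\exp(m2^{1-t})K^2\le(4M/u)^ue^uK^2.\qquad\square$$

This already gives an exponent independent of $K$. To obtain the exact exponent, we show that it drops by one as soon as the threshold is slightly above $2^{-k}$. We assign to each frequent term a short subterm that confines its other literals to a small set of variables, in the manner of the fingerprint method of Kleitman and Winston [16].

**Lemma 5.** *Let $\mu$ be $K$-smooth on $\{0,1\}^n$, let $k\ge1$ be an integer, and let $0<\eta\le1$. The number of terms $T$ with $\mu(T)\ge(1+\eta)2^{-k}$ is at most*
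$$2^{O(k)}\,\frac{K^3}{\eta^2\,n}\binom n{\le k}.$$

*Proof.* If $k>n$, the trivial bound $3^n$ suffices, so let $k\le n$. Put $\gamma=\eta/(2k)$ and $K'=2^kK$. Note that $(1+\gamma)^k\le e^{\eta/2}<1+\eta$.

Given a term $T$ as in the statement, start with the empty term $R$. As long as $T$ has a literal $z$ outside $R$ with
$$\mu(R\wedge z)\le\tfrac{1+\gamma}2\,\mu(R),$$
add the first such literal to $R$. After $j$ steps,
$$(1+\eta)2^{-k}\le\mu(T)\le\mu(R)\le(1+\gamma)^j2^{-j}.\tag{1}$$
Hence the process stops after $j\le k-1$ steps. Call the final $R$ the *seed* of $T$.

Fix a seed $R$ of length $j$, and let $\mu_R$ be $\mu$ conditioned on $R=1$. By (1), $\mu_R$ is $K'$-smooth on $\{0,1\}^n$. Let $J$ be the set of variables $x_i$ outside $R$ with $|\mathrm E_{\mu_R}[(-1)^{x_i}]|>\gamma$. These expectations are Fourier coefficients of $\varphi=2^n\mu_R$, and $\mathrm E[\varphi^2]\le K'$. Parseval's identity therefore gives
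$$|J|\le M:=\min(n,K'/\gamma^2).$$
Also $M\ge k$.

Let $T=R\wedge S$ have seed $R$, where $S$ consists of the remaining literals. By the stopping rule, all variables of $S$ belong to $J$. By (1), $\mu_R(S)=\mu(T)/\mu(R)\ge2^{-u}$ for $u=k-j$. We apply Lemma 4 to the marginal of $\mu_R$ on $J$. The number of terms with seed $R$ is at most
$$K'^2(4eM/u)^u\le4eMK'^2\,\frac{(4en)^{u-1}}{(u-1)!}.$$
There are at most $(2n)^j/j!$ seeds of length $j$. So the total number of terms is at most
$$4eMK'^2\sum_{j=0}^{k-1}\frac{(2n)^j}{j!}\,\frac{(4en)^{k-1-j}}{(k-1-j)!}\le4eMK'^2\,\frac{(13n)^{k-1}}{(k-1)!}.$$
The lemma follows from $M\le4k^2K'/\eta^2$ and $n^k/(k-1)!\le ke^k\binom nk$. □

We can now describe the learner. It lists frequent terms by the level-wise search of Agrawal and Srikant [1]. It combines them by boosting with bounded weights, which we analyze as a descent on a potential (compare [7, 9, 19]).

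**Theorem 3.** *Let $s\ge1$ and $k$ be integers with $2^k>s$, let $0<\varepsilon<1$, and let*
$$\tau\le\frac\varepsilon{50}\Big(\frac1s-\frac1{2^k}\Big).$$
*There is a deterministic algorithm that, for every $f\in DNF_{s,n}$ and every $K$-smooth distribution $D$, asks at most*
$$2^{O(k)}K^3\varepsilon^{-6}\binom n{\le k}$$
*queries under $\mathrm{STAT}_D(\tau)$ and outputs $h$ with $\Pr_D[h\ne f]\le\varepsilon$. It need not know $D$ or $K$. It spends time $\mathrm{poly}(n,s/\varepsilon)$ per query, and its queries and hypothesis can be evaluated in that time.*

*Proof.* Put $\Delta=1/s-2^{-k}$. We may assume $\tau=\varepsilon\Delta/50$, so that $\tau\le\varepsilon/(50s)$. Let $\alpha=1/\lceil13s/\varepsilon\rceil$ and $y=2f-1$.

The algorithm maintains a function $F:\{0,1\}^n\to\alpha\mathbb Z$, initially zero. Its hypothesis is $h(x)=1$ if $F(x)>0$, and $h(x)=0$ otherwise. Define
$$w=\min(1,\max(0,1-yF)),\qquad W_+=\mathrm E_D[wf],\qquad W_-=\mathrm E_D[w(1-f)].$$
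Wherever $h$ errs we have $w=1$, so $\Pr_D[h\ne f]\le W_++W_-$.

The weight $w$ is a known function of $(x,f(x))$, and its values are multiples of $\alpha$. For any boolean function $\chi$ of $(x,f(x))$, the value $\mathrm E_D[w\chi]$ is thus the average of $\Pr_D[w\ge i\alpha\text{ and }\chi=1]$ over $i=1,\dots,1/\alpha$. It can be estimated within $\tau$ by $1/\alpha$ queries.

Each round begins by obtaining estimates $\widetilde W_+$ and $\widetilde W_-$. The algorithm then either stops, or finds $g:\{0,1\}^n\to\{-1,0,1\}$ with
$$\mathrm E_D[wyg]\ge\alpha\tag{2}$$
and replaces $F$ by $F+\alpha g$. There are three cases.

- If $\widetilde W_+\le\varepsilon/4$ and $\widetilde W_-\le\varepsilon/2$, it stops. The error is at most $3\varepsilon/4+2\tau\le\varepsilon$.
- If $\widetilde W_+\le\varepsilon/4$ and $\widetilde W_->\varepsilon/2$, it takes $g=-1$. Then $\mathrm E_D[wyg]=W_--W_+\ge\varepsilon/4-2\tau\ge\alpha$.
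- If $\widetilde W_+>\varepsilon/4$, then $W_+\ge\varepsilon/5$, and it searches for a term as follows.

Write $\nu(T)=\mathrm E_D[wfT]$. Start with the list $L$ containing only the empty term. For each member of $L$, estimate $\nu(T)$ for all extensions $T$ by one literal that have not yet been tested. Add $T$ to $L$ if its estimate is at least $\widetilde W_+/s-2\tau$. When this process ends,
$$\nu(T)\ge W_+/s-4\tau\qquad\text{for all }T\in L.\tag{3}$$
Some term $T^*$ of $f$ has $\nu(T^*)\ge W_+/s$. The same inequality holds for all its subterms, so each of them passes the test. Hence $T^*\in L$.

Next, estimate $\Pr_D[T=1,f=0]$ for all $T\in L$, and choose a term $T$ whose estimate is at most $\tau$. Such a term exists, because $T^*$ implies $f$. For $g=T$ we obtain
$$\mathrm E_D[wyg]\ge\nu(T)-2\tau\ge\frac{W_+}s-6\tau\ge\frac{4\varepsilon}{50s}\ge\alpha,$$
which is (2).

To bound $|L|$, consider the distribution $\mu=Dwf/W_+$. It is $(5K/\varepsilon)$-smooth. By (3), and since $2^k\Delta=(2^k-s)/s\ge1/s$, every $T\in L$ satisfies
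$$\mu(T)\ge\frac1s-\frac{20\tau}\varepsilon\ge2^{-k}+\frac\Delta2\ge\Big(1+\frac1{2s}\Big)2^{-k}.$$
A round uses $O(n|L|)$ estimates. By Lemma 5 with $\eta=1/(2s)$, and because $s<2^k$, their number is at most $2^{O(k)}(K/\varepsilon)^3\binom n{\le k}$.

It remains to bound the number of rounds. Let
$$\psi(z)=\int_z^\infty\min(1,\max(0,1-v))\,dv,\qquad\Phi(F)=\mathrm E_D[\psi(yF)].$$
Then $\Phi\ge0$ and $\Phi(0)=1/2$. The derivative $\psi'$ is 1-Lipschitz, and $\psi'(yF)=-w$. So (2) implies
$$\Phi(F+\alpha g)\le\Phi(F)-\alpha\,\mathrm E_D[wyg]+\alpha^2/2\le\Phi(F)-\alpha^2/2.$$
There are thus at most $\alpha^{-2}$ updates. Each estimate costs at most $1/\alpha=O(s/\varepsilon)$ queries, and the query bound follows. Since $F/\alpha$ is a signed sum of at most $\alpha^{-2}$ terms, the time bounds follow as well. □

For the matching lower bound we use [17, Lemma 4]: if $C$ contains $r\ge2$ parity functions, $\varrho(f,g)=\Pr_U[f\ne g]$ and $\varepsilon<1/2$, then $\mathrm{Gdim}_\varrho(C,\mathrm{DIST}_\varrho(\tau),\varepsilon)>r\tau^2$.

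**Corollary 1.** *Let $k=\lfloor\log s\rfloor+1$, $0<\varepsilon<1/2$, and $0<\tau\le\frac{\varepsilon}{100}(1/s-2^{-k})$. For $\varrho(f,g)=\Pr_U[f\ne g]$ and $P\in\{\mathrm{DIST}_\varrho(\tau),\mathrm{STAT}_U(\tau)\}$,*
$$\frac{\tau^2}2\binom n{\le k}\;\le\;\mathrm{LC}_\varrho(DNF_{s,n},P,\varepsilon)\;\le\;(2s)^{O(1)}\varepsilon^{-6}\binom n{\le k}.$$
*In particular, for fixed $s$, $\varepsilon$ and $\tau$ in this range, the learning complexity is $\Theta(n^{\lfloor\log s\rfloor+1})$.*

*Proof.* A parity of at most $k$ variables has a DNF formula with at most $2^{k-1}\le s$ terms. The lower bound thus follows from the quoted lemma, Theorem 1 and Proposition 1.

For the upper bound, run the algorithm of Theorem 3 with error $\varepsilon/2$, using Proposition 1 in the case of distance queries. Every member of the final version space could have produced the same run, and so is within $\varepsilon/2$ of the output. Hence the version space has diameter at most $\varepsilon$. □

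The tolerance $\tau=\varepsilon/(200s^2)$ is admissible in Corollary 1 for every $s$, and $\tau=\varepsilon/(200s)$ is admissible if $s$ is a power of two. For arbitrary $s$, the latter tolerance gives the upper bound with $k=\lceil\log s\rceil+1$, by the same proof. Consequently, for $2\le s\le n$ and $\tau=\varepsilon/(200s)$, the estimate $n^{\Theta(\log s)}$ of [17] extends from constant error to the whole range $n^{-(\log s)/4}\le\varepsilon<1/2$.

Answering each query of Theorem 3 by an empirical average over fresh examples, as in [15], gives the following.

**Corollary 2.** *Under any unknown $K$-smooth distribution, $DNF_{s,n}$ is PAC learnable from random examples, with error $\varepsilon$ and confidence $1-\delta$, in time*
$$\binom n{\le\lfloor\log s\rfloor+1}\cdot\mathrm{poly}(n,s,K,1/\varepsilon,\log(1/\delta)).$$

For example, formulas of polynomial size can be learned with error $n^{-\log n}$ in time $n^{O(\log n)}$ under every distribution of min-entropy $n-O(\log^2n)$. For the uniform distribution, G. Valiant [22] obtained the exponent $0.8\log(s/\varepsilon)$ by fast matrix multiplication, outside the statistical query model. For large $s$, his exponent remains smaller than ours at constant error, while ours is smaller once $\varepsilon$ is below $s^{-1/4}$ by a constant factor.

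Finally, we show that the tolerance $\Theta(\varepsilon/s)$ cannot be increased by much.

**Theorem 4.** *Let $s$ be a power of two, $r\in[s]$, $0<\varepsilon<1/4$ and $\tau\ge4r\varepsilon/s$. Let $\ell\ge0$ be the integer with $4\varepsilon<2^{-\ell}\le8\varepsilon$, and suppose that $m=n-\ell-\log s\ge16$. Then, for $\varrho(f,g)=\Pr_U[f\ne g]$,*
$$\mathrm{Gdim}_\varrho(DNF_{s,n},\mathrm{DIST}_\varrho(\tau),\varepsilon)\ge\tfrac12\,(m/s^3)^r.$$

*Proof.* Put $\gamma=2^{-\ell}$, and split the input into $u\in\{0,1\}^\ell$, $v\in\{0,1\}^{\log s}$ and $z\in\{0,1\}^m$. For $I=(i_v)_v\in[m]^s$, let $f_I(u,v,z)=z_{i_v}$ if $u=1^\ell$, and $f_I(u,v,z)=0$ otherwise. Each $f_I$ has a DNF formula with $s$ terms.

If $I$ and $I'$ differ in $j$ positions, then $\varrho(f_I,f_{I'})=\gamma j/(2s)$. So distance at most $\varepsilon$ forces $j<s/2$. A set of diameter at most $\varepsilon$ therefore contains at most $2^sm^{s/2}\le m^s/2$ of the functions $f_I$.

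For a query $h$, put $c_v(i)=\mathrm E_z[(-1)^{h(1^\ell,v,z)+z_i}]$ and $\rho_h=\Pr[u\ne1^\ell,\,h=1]+\gamma/2$. Then
$$\varrho(f_I,h)=\rho_h-\frac\gamma{2s}\sum_vc_v(i_v).$$
Consider the answering scheme that gives the estimate $\rho_h$ for each $h$. If fewer than $r$ positions $v$ satisfy $|c_v(i_v)|>1/s$, then $|\varrho(f_I,h)-\rho_h|\le\gamma r/(2s)\le\tau$, and $f_I$ is not excluded.

By Parseval's identity, each $v$ has at most $s^2$ indices $i$ with $|c_v(i)|>1/s$. Hence one answer excludes at most a fraction $\binom sr(s^2/m)^r\le(s^3/m)^r$ of the functions $f_I$. At least half of them must be excluded, and the bound follows. □

For large $n\ge s^7$ and $1/n\le\varepsilon<1/4$, this lower bound is $n^{\Omega(r)}$. By Theorem 1 and Proposition 1, it carries over to the learning complexity under both protocols. In this range, a tolerance $\omega(\varepsilon\log s/s)$ therefore requires $n^{\omega(\log s)}$ queries as $s$ grows. So the tolerance $\Theta(\varepsilon/s)$ is optimal up to a factor $O(\log s)$.
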